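# Beyond Matched Dimensions: A Width Law for Multimodal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability guarantees for multimodal contrastive learning (MMCL) usually give the embedding at least as many dimensions as the latent space. We determine what happens to the CLIP loss when the embedding is narrower. In the hyperspherical and convex-body latent partial causal models of Liu et al., with $n$ latent dimensions and coupling noise $\sigma$, the modalities share about $n\log(1/\sigma)$ nats. A narrow model might be expected to lose $\log(1/\sigma)$ nats for each missing dimension, and encoders that agree across modalities do. Two separate encoders do not. With only four embedding coordinates, they lose at most $n\log n+O(n)$ nats, however small the noise is. We prove a matching lower bound over all measurable encoders, so that at small noise the cost of any fixed width $d\ge4$ is $(1+o(1))\,n\log n$. On the hypersphere, the cost has order $n\log(n/d)$ for all $4\le d\le n/\log^3 n$. At small noise, every nearly optimal narrow model therefore retains information about all latent directions, cannot be exactly disentangled by PCA or ICA, and has a diverging modality gap.

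## 1 Introduction

CLIP-like models represent images and text by unit vectors of a fixed width (Radford et al., 2021). Liu et al. (2026) explain these representations through a latent partial causal model, in which an undirected edge couples the latent variables of the two modalities. Their analysis passes through a bridge: at the optimum, both encoders compute the same function of their latent variable. The single-modal results of Zimmermann et al. (2021) then give linear identifiability, which motivates disentanglement by PCA and ICA. *This analysis gives the embedding enough dimensions to hold the latent space.* Appendix A discusses further related work.

Large multimodal datasets may well contain more shared factors than the embedding has coordinates. For linear encoders of Gaussian data, this leads to low-rank approximation, which keeps some factors and drops the others (Baptista et al., 2025). We show that nonlinear encoders behave very differently, and that the reason is specific to having two encoders. Our contributions are as follows.

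- *A Distribution-Free Construction (Sec. 3).* Four embedding coordinates suffice to match paired latent variables to within about $n$ times their noise. The coupling needs only a moment bound, so it may mix different causal directions.
- *A Width Law (Sec. 4).* In both models of Liu et al., we determine the cost of a fixed width, including its leading constant. On the hypersphere, we determine its order at almost every width.
- *Consequences for Learned Representations (Sec. 5).* Below the latent dimension, the bridge between modalities fails for every nearly optimal model once the noise is small.

All results concern the population loss, with unrestricted encoders and a learned temperature.

## 2 Generative Model: Coupled Latent Variables and a Narrow Embedding

**The latent partial causal model.** The observations are $x=g_x(z_x,m_x)$ and $t=g_t(z_t,m_t)$, where $g_x,g_t$ have measurable inverses. The pair $(z_x,z_t)$, the variable $m_x$ and the variable $m_t$ are mutually independent. The variable $z_x$ is uniform on a space $\mathcal Z$ of dimension $n\ge2$. We consider both parameterizations of Liu et al.

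- **Hypersphere.** Here $\mathcal Z=\mathbb S^n\subset\mathbb R^{n+1}$ and $p(z_t|z_x)\propto e^{\langle z_x,z_t\rangle/\sigma^2}$. The norm is Euclidean, and the *noise radius* is $r=\sigma\sqrt n$.
- **Convex body.** Here $\mathcal Z\subset\mathbb R^n$ is any convex body and $p(z_t|z_x)\propto e^{-\|z_t-z_x\|/\sigma}$ on $\mathcal Z$. The norm is arbitrary, and $r=\sigma n$.

**The loss.** A model of width $d$ consists of measurable encoders $f_x,f_t$ into $\mathbb S^{d-1}$ and a temperature $\tau>0$. Its score is $s(x,t)=\langle f_x(x),f_t(t)\rangle/\tau$. The normalized large-batch CLIP loss is $-2J$, where $J=(J_1+J_2)/2$ and

$$J_1=\mathbb E\,s(x,t)-\mathbb E_t\log\mathbb E_{x'}e^{s(x',t)},\qquad J_2=\mathbb E\,s(x,t)-\mathbb E_x\log\mathbb E_{t'}e^{s(x,t')}.$$

Here $x',t'$ are independent draws from the marginals. By the Donsker–Varadhan inequality,

$$J_1,J_2\le I(f_x(x);f_t(t))\le I:=I(z_x;z_t).$$

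We define the **cost of width $d$** by

$$\Delta_d=I-\sup_{f_x,f_t,\tau}J.$$

In both models, $I=n\log(1/\sigma)+O(1)$ as $\sigma\to0$ (Appendix D.1). Throughout, $C$ denotes an absolute constant. An *$a$-net* is a maximal $a$-separated set.

## 3 A First Look: The Coding Potential of Two Encoders

Our first result needs neither parameterization.

**Theorem 3.1 (Two coordinates per block).** *Let $z_x,z_t$ be bounded random vectors split into $B$ blocks. Suppose that block $b$ lies in a normed space of dimension $k_b$ and that*

$$\mathbb E\|z_x^b-z_t^b\|^{16k_b}\le r_b^{16k_b}.$$

*Let $q$ round each block to an $r_b$-net. Then for every $d\ge2B+2$,*

$$\sup J\ \ge\ H(q(z_x))-\sum_{b=1}^B k_b(\log k_b+32).$$

The proof is in Appendix B. Taking $B=1$ gives width four in any latent dimension.

**Insight into the construction.** We encode a latent vector as one integer $c(z)$, whose digits locate it in random partitions of decreasing scale. Nearby points usually have nearby codes, but a point close to a coarse boundary risks a very large error. The score

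$$-\frac{(c(z_x)-c(z_t))^2}{2v(z_t)}$$

lets the text encoder report this risk through a variance $v(z_t)$. Up to a term depending only on $z_t$, it is an inner product in two dimensions. The loss then pays for the mean of $\log v$, which stays bounded as the noise vanishes. A single common variance would instead pay for the logarithm of the mean of $v$.

## 4 From Potential to Principles: The Width Law

We now show that this construction is optimal to leading order at fixed width.

### 4.1 Width Analysis on the Hypersphere

**Theorem 4.1.** *In the hypersphere model, for every $\sigma>0$ and $d\ge4$,*

$$\Delta_d\le n\log(1+n/d)+Cn.$$

*There is $\sigma_0(n)>0$ such that for every $\sigma\le\sigma_0$ and every $d$,*

$$\Delta_d\ \ge\ \max\left\{n\log\frac{n}{d^5\log n},\ \ \frac n2\log\frac{n}{d\log^2n}\right\}-Cn.$$

### 4.2 Width Analysis on Convex Bodies

**Theorem 4.2.** *In the convex-body model, for every $\sigma>0$ and $d\ge4$,*

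$$\Delta_d\le n\log n+Cn.$$

*There is $\sigma_0>0$, depending only on the body and the norm, such that for every $\sigma\le\sigma_0$ and every $d$,*

$$\Delta_d\ge n\log\frac{n}{d^5\log n}-Cn.$$

The upper bounds are proved in Appendix C and the lower bounds in Appendices D and E. Comparing them gives the following.

**Corollary 1 (Width law).** *Let $n\to\infty$, with $\sigma\le\sigma_0$. In both models,*

$$\Delta_d=(1+o(1))\,n\log n\qquad\text{for }4\le d\le n^{o(1)}.$$

*On the hypersphere, $\Delta_d=\Theta(n\log(n/d))$ uniformly over $4\le d\le n/\log^3n$.*

**Why $n\log n$.** A low-dimensional score that separates very many latent regions must penalize some confusions very heavily. Most points must therefore lie about one noise radius away from the boundary of their region. In dimension $n$, the Brunn–Minkowski inequality forces such regions to be about $n$ noise radii across. This loses $\log n$ nats in each direction.

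## 5 From Principles to Practice: What a Narrow CLIP Model Learns

To measure the modality gap, let an anchor apply its softmax to a population containing images and texts in equal proportions. Let $w$ be the total weight it gives to the other modality. Define $\Gamma=-\mathbb E\log(2w)$, averaging equally over image and text anchors. If the two embeddings have the same distribution, then $\Gamma=0$.

**Corollary 2.** *Fix either model and $4\le d\le n$. As $\sigma\to0$, consider any encoders and temperatures with $J\ge\sup J-1$. Let $q$ round to an $r$-net.*

1. *(Recovery.) We have $H(q(z_x)\mid f_x(x))\le n\log n+Cn$, although $H(q(z_x))\ge n\log(1/\sigma)-O(1)$.*
2. *(No factor selection.) For small $\sigma$, $f_x(x)$ is not a function of $(Az_x,m_x)$ for any linear map $A$ of rank less than $n$.*
3. *(Modality gap.) We have $\Gamma\ge(n-d+1-o(1))\log(1/\sigma)$.*

*In contrast, all encoders of the form $f_x(x)=h(z_x)$, $f_t(t)=h(z_t)$ satisfy*

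$$I-J\ge(n-d+1-o(1))\log(1/\sigma).$$

The proof is in Appendix F.

**The bridge between modalities.** Requiring both encoders to compute the same latent function turns a bounded cost into a divergent one. The reduction of MMCL to single-modal learning therefore does not extend to narrow embeddings.

**Disentanglement.** Suppose $d<n$ and an invertible transformation, such as PCA followed by ICA, made each of the $d$ outputs a function of one latent coordinate. The embedding would then depend on at most $d$ coordinates, contradicting part 2. This statement concerns exact disentanglement and does not exclude useful approximate probes.

**The role of temperature.** Rounding $f_t$ to a $\tau$-net changes $J$ by at most 2, so $J\le2+d\log(1+2/\tau)$. The models in Corollary 2 thus need $\tau=O(\sigma^{n/d})$. At a fixed temperature, width does limit the information that the loss can use.

## 6 Conclusion and Discussions

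With two encoders and a learned temperature, the cost of a narrow embedding is bounded independently of the noise. At fixed width it equals $n\log n$ to leading order, and it is paid in resolution across all latent directions.

The exact constant for $d=n^\alpha$, $0<\alpha<1$, remains open, as do widths two and three. Our constants are not optimized. We make no claim about finite batches, or about whether gradient training finds these representations.

# Appendix

## A Related Work

**Identifiability and width.** Zimmermann et al. (2021), Daunhawer et al. (2023) and Liu et al. (2026) work with embeddings large enough for the shared variables. Fitting a low-rank score is a form of sufficient dimensionality reduction (Globerson and Tishby, 2003). Baptista et al. (2025) and Gulati et al. (2026) analyze Gaussian cases. Stuart and Wolf (2026) study expressivity, Li et al. (2026) control approximation error by spectral truncation, and Bangachev et al. (2026) study dimension in finite retrieval problems. We know of no earlier noise-independent bound at constant width, or matching lower bound over all encoders.

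**The modality gap.** Liang et al. (2022) documented the gap. Cai et al. (2026) and Mager et al. (2026) study how the loss produces it. Corollary 2 gives a setting where it is necessary for near-optimality.

**Techniques.** The upper bound uses padded random partitions (Bartal, 1996; Charikar et al., 1998) and input-dependent variances, as in Gaussian embeddings (Vilnis and McCallum, 2015). Appendix D uses a symmetric version of floating bodies (Schütt and Werner, 1990). Lemma 2 adapts the coordinatewise selection of interior points from differential privacy (Beimel et al., 2019). Counting overlaps by Brunn–Minkowski appears in work on rounding (Vander Woude et al., 2023). The normalization in Lemma 4 is a scatter estimator of Kent and Tyler (1991).

## B The Proof of Theorem 3.1

We repeatedly use the packing bound: in dimension $k$, a ball of radius $aR$ contains at most $(2a+1)^k$ points of an $R$-net.

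**Lemma 1.** *Let $z,z'$ be bounded random vectors in a $k$-dimensional normed space, with $\mathbb E\|z-z'\|^{16k}\le r^{16k}$. Let $q$ round to an $r$-net. There is a bounded integer-valued function $c$ such that*

$$H(q(z)\mid c(z))\le k\log(7k),\qquad \mathbb E\log v(z')\le55k,$$

*where $v(z')=1+\mathbb E[(c(z)-c(z'))^2\mid z']$.*

*Proof.* Let $\Omega$ be a bounded set containing both vectors. Put $R_j=2^jkr$, and fix an $R_j$-net $N_j$ of the whole space. Choose $j_*$ with $R_{j_*}\ge\operatorname{diam}\Omega$. Let $\pi_{j_*}$ be constant, with value in $N_{j_*}$ within $2R_{j_*}$ of all of $\Omega$.

For each $j<j_*$, draw independent uniform points $\xi_1,\xi_2,\dots$ from a ball containing the $2R_j$-neighborhood of $\Omega$. For $y\in\Omega$, take the first $\xi_i$ within $R_j$ of $y$, and round it to $N_j$. Call the result $\pi_j(y)$. Then $\|\pi_j(y)-y\|\le2R_j$.

Let $u_j(y)$ be the minimum of $|\,\|y-\xi_i\|-R_j|$ over the indices up to and including that first one. The map $\pi_j$ is constant at distances less than $u_j(y)$ from $y$. If the first sample within $R_j+u$ of $y$ lies within $R_j-u$, then $u_j(y)\ge u$. Hence, for $u<R_j$,

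$$\Pr(u_j(y)<u)\le1-\Big(\frac{R_j-u}{R_j+u}\Big)^k\le\frac{2ku}{R_j}.$$

The final bound is trivial for $u\ge R_j$. Put $Y(y)=\max\{1,\max_{j<j_*}2^{j/2}r/u_j(y)\}$. A union bound gives $\Pr(Y(y)>a)\le7/a$ for $a\ge1$, so $\mathbb E\log Y(y)\le3$. Fix the samples so that $\mathbb E\log Y(z')\le3$.

The point $\pi_j(y)$ lies within $6R_j$ of $\pi_{j+1}(y)$. Given $\pi_{j+1}(y)$, it can therefore be specified by a digit $0\le e_j(y)<13^k$. Define

$$c(y)=\sum_{j<j_*}e_j(y)16^{kj}.$$

The code determines $\pi_0(y)$, which leaves at most $(4k+3)^k$ possibilities for $q(y)$. This proves the entropy bound.

Suppose $c(z)\ne c(z')$, and let $j$ be the largest level at which $\pi_j(z)\ne\pi_j(z')$. Then $|c(z)-c(z')|<16^{k(j+1)}$ and $\|z-z'\|\ge u_j(z')\ge2^{j/2}r/Y(z')$. Thus

$$(c(z)-c(z'))^2\le2^{8k}\big(Y(z')\|z-z'\|/r\big)^{16k}.$$

By Jensen's inequality, $\mathbb E\log v\le8k\log2+48k+\log2\le55k$. ∎

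**Step I: the score.** Apply Lemma 1 to each block. Let $P$ be the probability mass function of $c(z_x)=(c_b(z_x^b))_b$, and set

$$s=-\log P(c(z_x))-\sum_b\left[\frac{(c_b(z_x^b)-c_b(z_t^b))^2}{2v_b(z_t^b)}+\log\Big(4\sqrt{v_b(z_t^b)}\Big)\right].$$

For $v\ge1$ we have $\sum_{a\in\mathbb Z}e^{-a^2/2v}\le4\sqrt v$. Therefore $\mathbb E_{x'}e^{s(x',t)}\le1$ for every $t$. Jensen's inequality then gives $\mathbb E_x\log\mathbb E_{t'}e^{s(x,t')}\le0$. It follows that

$$J\ge\mathbb Es\ge H(c(z_x))-\sum_b\big(\tfrac12+\log4+\tfrac{55}2k_b\big)\ge H(q(z_x))-\sum_bk_b(\log k_b+32).$$

**Step II: unit vectors.** Expanding the squares gives $s=\langle U(x),V(t)\rangle+\alpha(x)+\beta(t)$, where

$$U=(c_b(z_x^b),\,c_b(z_x^b)^2)_b,\qquad V=\big(c_b(z_t^b)/v_b,\,-1/(2v_b)\big)_b.$$

All four functions are bounded. For small $\epsilon$, take $\tau=\epsilon^2$ and

$$f_x=(\epsilon U,\ \epsilon^2\alpha,\ *),\qquad f_t=(\epsilon V,\ *,\ \epsilon^2\beta),$$

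where each $*$ is the positive number that gives unit norm. Then $\langle f_x,f_t\rangle/\tau\to s$ uniformly as $\epsilon\to0$, so the values of $J$ converge. Pad with zeros if $d>2B+2$. ∎

## C The Proof of the Upper Bounds

For any quantizer $q$, the chain rule and convexity of relative entropy give

$$I\le H(q(z_x))+\sup_{q(z)=q(z')}\mathrm{KL}\big(p(\cdot|z)\,\|\,p(\cdot|z')\big).\tag{1}$$

**Convex bodies.** The divergence in (1) is at most $2\|z-z'\|/\sigma$. Given $z_x$, the distance $u=\|z_t-z_x\|$ has density proportional to $u^{n-1}e^{-u/\sigma}$ times a nonincreasing function, by convexity of $\mathcal Z$. It is thus stochastically dominated by $\sigma\,\mathrm{Gamma}(n)$. Theorem 3.1 applies with one block and $r_1=17n\sigma$. The supremum in (1) is at most $68n$, so $\Delta_d\le n\log n+100n$.

**Hypersphere.** The divergence in (1) is $\sigma^{-2}\langle z-z',\mathbb E[z_t|z_x=z]\rangle\le\|z-z'\|^2/(2\sigma^2)$. The distance $u$ has density proportional to

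$$u^{n-1}e^{-u^2/2\sigma^2}(1-u^2/4)^{(n-2)/2},\qquad 0\le u\le2,$$

so it is dominated by $\sigma\chi_n$, and hence by $\sigma\chi_{n+1}$. Since $z_x-z_t$ is rotation invariant, the norm of any $k$ of its coordinates is dominated by $\sigma\chi_k$.

Split the coordinates evenly into $B=\min\{n+1,\lfloor d/2\rfloor-1\}$ blocks, so that $k_b\le C(1+n/d)$. Theorem 3.1 applies with $r_b=\sigma\sqrt{17k_b}$, and the supremum in (1) is at most $34(n+1)$. This gives $\Delta_d\le n\log(1+n/d)+Cn$. ∎

## D The Proof of the Lower Bound in Both Models

**Proof sketch.** We attach to each anchor a polytope that contains most of its partners' embeddings. We choose these polytopes so that only a few occur near any point. Anchors with the same polytope have few distinguishable scores, so an accurate model forces them to occupy little volume. Brunn–Minkowski then limits the accuracy.

Here and in Appendix E, "small $\sigma$" depends only on $n$, $\mathcal Z$ and the norm.

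### D.1 Reduction to a bound on the score

Let $\mathbb B$ be the open unit ball of the norm in $\mathbb R^n$. Put $I_0=\log(\operatorname{vol}\mathcal Z/\operatorname{vol}(r\mathbb B))$, and let $\iota$ be the log density ratio of $(z_x,z_t)$ to the product of its marginals. We claim that, for small $\sigma$,

$$\mathbb E|\iota-I_0|\le3n.\tag{2}$$

On the hypersphere, the normalizer of $e^{-\|z_t-z_x\|^2/2\sigma^2}$ is asymptotic to $(2\pi\sigma^2)^{n/2}$. Moreover,

$$1\le\operatorname{vol}(r\mathbb B)/(2\pi\sigma^2)^{n/2}\le e^{n/2},\tag{3}$$

and $\mathbb E\|z_t-z_x\|^2\le n\sigma^2$ by Appendix C. These facts give (2).

On a convex body, consider the normalizer of $p(\cdot|z)$ divided by $\sigma^nn!\operatorname{vol}\mathbb B$. This ratio is at most 1 and tends to 1 locally uniformly in the interior. For $\sigma\le1$ it is bounded below, because $(\mathcal Z-z)/\sigma\supset\mathcal Z-z$. Hence $p(z_t)\operatorname{vol}\mathcal Z$ is also bounded above and below, and tends to 1 in the interior. Dominated convergence gives $\mathbb E|\iota-I_0|\le n+\log(n^n/n!)+o(1)$, which proves (2).

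We now bound $I-J_1$. The argument applies equally to $I-J_2$, with the modalities exchanged.

Averaging the encoders over $m_x,m_t$ does not decrease $J_1$, by Jensen's inequality. Subtracting the log normalizer from the score leaves $J_1$ unchanged. We may therefore assume

$$s=\langle F(z_x),\theta(z_t)\rangle,\qquad\mathbb E_{z_x'}e^{s(z_x',z_t)}=1,$$

where $F,\theta$ are bounded maps into $\mathbb R^D$, $D=d+1$, and $F$ has a constant coordinate.

We have $\mathbb E(\iota-s)=I-J_1$ and $\mathbb E(s-\iota)^+\le\mathbb Ee^{s-\iota}\le1$. With (2), this gives

$$\mathbb E|s-I_0|\le L:=I-J_1+4n.\tag{4}$$

It suffices to prove the stated lower bounds for $L$. We may assume $L\le n\log n$.

### D.2 A selection lemma

**Lemma 2.** *Let $y$ map the vertices of a graph with at most $N$ vertices into $\mathbb R^p$, and put $\ell=1+\log_2N$. There is a map $b$ from the vertices to $\mathbb R^p$ such that:*

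- *$b(u)$ lies in the convex hull of the values of $y$ within graph distance $2p$ of $u$;*
- *$b$ takes at most $\ell^p$ values on each closed neighborhood.*

*Proof.* We induct on $p$, the case $p=0$ being trivial. Store the distinct first coordinates of $y$ in a balanced binary search tree. Each path from the root contains at most $\ell$ keys.

Let $T_u$ be the interval spanned by the first coordinates of $y$ on the closed neighborhood of $u$. Descend from the root toward $T_u$, and let $\alpha(u)$ be the first key in $T_u$. This key lies on the path to every key in $T_u$. As $u$ ranges over the closed neighborhood of $u'$, it therefore lies on the path to $y_1(u')$ and takes at most $\ell$ values.

Choose a convex combination $\tilde y(u)$ of the values of $y$ on the closed neighborhood of $u$, with first coordinate $\alpha(u)$. For each key $a$, consider the subgraph induced by the vertices $u'$ equal or adjacent to some $u$ with $\alpha(u)=a$. Set $y_a(u')=\tilde y(u)$ for one such $u$.

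Apply induction to the last $p-1$ coordinates of $y_a$, obtaining $b_a$, and put $b(u)=(\alpha(u),b_{\alpha(u)}(u))$. The distance used is at most $2(p-1)+2$. Each closed neighborhood sees at most $\ell$ keys, and at most $\ell^{p-1}$ values for each key. ∎

### D.3 The volume argument

We may assume $n\ge C_0D^5\log n$ for a large absolute constant $C_0$, since otherwise the desired bound follows from $L\ge0$.

**Step I: a local window.** Write $t$ for a value of $z_t$, and $Q_t$ for the conditional law of $z_x$. Write $s_t=s(\cdot,t)-I_0=\langle\theta_t,F\rangle$. Let $\mu$ be $e^{I_0}$ times the law of $z_x$, so that $\int e^{s_t}d\mu=1$.

By (4) and Markov's inequality, a set of anchors of probability at least $1/n$ satisfies

$$\int|s_t|\,dQ_t\le L+n\le n^2,\qquad\text{and hence}\qquad Q_t(s_t\ge-L-2n)\ge\frac1{2n}.\tag{5}$$

Discard the anchors where the marginal density differs from uniform by more than a factor of 2. Their probability is $o(1)$. By averaging over centers, choose a ball of radius $nr$ in which the remaining anchors have at least average density. On the hypersphere, project this ball to its tangent space, which distorts distance and volume by $1+o(1)$.

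After translating and dividing by $r$, we obtain a set $G\subset n\mathbb B$ of anchors satisfying (5), with

$$\operatorname{vol}G\ge\frac{\operatorname{vol}(n\mathbb B)}{8n},\qquad\int_GQ_t(A)\,dt\le2\operatorname{vol}(\mathbb B)\,\mu(A)\tag{6}$$

for every measurable $A$. For $t,t'\in G$ with $\|t-t'\|\le\epsilon\le1$, we also have

$$Q_t(A)\le e^{4\epsilon n}Q_{t'}(A)+e^{-2n}.\tag{7}$$

Indeed, on a convex body the density ratio is at most $e^{2\epsilon n}$. On the hypersphere, the partner lies within $3r$ of the anchor except with probability $\Pr(\chi_n>3\sqrt n)\le e^{-2n}$. On that event, the log density ratio is at most $(1+o(1))(3\epsilon+\epsilon^2/2)n$.

**Step II: convex sets of typical embeddings.** Put

$$\lambda=\frac n{8D^3},\qquad\epsilon=\frac1{64D^3},\qquad m=4D^2+1,\qquad p_j=e^{-(j+1)\lambda}\quad(0\le j\le m+1).$$

Then $p_{m+1}\ge e^{-n/D}$ and $Dp_0\le1/(4n)$. Define

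$$\Theta_j(t)=\{\theta:Q_t(|\langle\theta,F\rangle|>1)\le p_j\},\qquad K_j(t)=\{y:|\langle\theta,y\rangle|\le1\ \text{for all }\theta\in\Theta_j(t)\}.$$

The sets $K_j(t)$ are compact, convex and symmetric. They have three properties.

- **(K1)** If $\|t-t'\|\le\epsilon$, then $K_j(t)\subset K_{j+1}(t')$.
- **(K2)** $Q_t(F\in2DK_0(t))\ge1-1/(4n)$.
- **(K3)** $|\langle\theta_t,y\rangle|\le n^2e^{n/D}$ for $y\in K_{m+1}(t)$.

Property (K1) follows from (7), since $e^{4\epsilon n}p_{j+1}+e^{-2n}\le p_j$. Property (K3) follows from (5) and Markov's inequality.

For (K2), intersect $\Theta_0(t)$ with a ball about the origin. Choose $D$ elements of this set whose absolute determinant is at least half the supremum. By Cramer's rule, every element of the set is a combination of these with coefficients bounded by 2. Outside an event of probability $Dp_0$, all its elements therefore satisfy $|\langle\theta,F\rangle|\le2D$. Now let the radius of the ball tend to infinity.

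**Step III: labels.** Take an $(\epsilon/4)$-net of $G$, and join points at distance at most $\epsilon$. The net has at most $(1+8n/\epsilon)^n$ points, so Lemma 2 applies with $\ell\le n^2$.

For $0\le i\le D$, let $V_i$ be the span of the first $i$ coordinate vectors, and put $j_i=1+4D(D-i)$. Fix $i\ge1$. For each vertex $u$, choose $y(u)\in K_{j_i+2D}(u)\cap V_i$ with largest $i$th coordinate. Let $b_i$ be the map given by Lemma 2.

If $u'$ is within graph distance $2D$ of $u$, then (K1) gives

$$K_{j_i}(u)\subset K_{j_i+2D}(u')\subset K_{j_{i-1}}(u).$$

So $b_i(u)\in K_{j_{i-1}}(u)\cap V_i$, and its $i$th coordinate is at least $|v_i|$ for every $v\in K_{j_i}(u)\cap V_i$. Every such $v$ can thus be written as

$$v=c\,b_i(u)+2v',\qquad|c|\le1,\qquad v'\in K_{j_{i-1}}(u)\cap V_{i-1}.$$

Iterating from $i=D$ to $1$ shows that $K_1(u)\subset\{\sum_ic_ib_i(u):\sum_i|c_i|\le2^D\}$.

Label each $t\in G$ by the tuple $b=(b_1(u),\dots,b_D(u))$ of its nearest net point $u$. Let $G_b$ be the set of anchors with label $b$, and put

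$$P_b=\Big\{\sum_ic_ib_i:\sum_i|c_i|\le D2^{D+1}\Big\}.$$

For $t\in G_b$, properties (K1)–(K3) give

$$Q_t(F\in P_b)\ge1-\frac1{4n},\qquad|\langle\theta_t,b_i\rangle|\le n^2e^{n/D}.\tag{8}$$

All anchors within $\epsilon/4$ of a given point have equal or adjacent net points. Each point of $\mathbb R^n$ therefore belongs to at most $\ell^{D^2}\le n^{2D^2}$ of the sets $G_b+(\epsilon/4)\mathbb B$.

**Step IV: each label has small volume.** Partition $G_b$ by placing each number $\langle\theta_t,b_i\rangle$ in an interval of length $1/(D2^{D+1})$. By (8), the number of classes is at most

$$(1+D2^{D+2}n^2e^{n/D})^D\le e^{2n}.$$

Two scores in the same class differ by at most 1 wherever $F\in P_b$.

Choose $t_0$ in a class, and let $A=\{s_{t_0}\ge-L-2n-1\}$. Then $\mu(A)\le e^{L+2n+1}$. By (5) and (8), every $t$ in the class has $Q_t(A)\ge1/(4n)$. By (6), the class has volume at most $8ne^{L+2n+1}\operatorname{vol}\mathbb B$. Summing over classes gives

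$$\operatorname{vol}G_b\le w^n\operatorname{vol}\mathbb B,\qquad w=e^{5+L/n}.$$

**Step V: comparison of volumes.** The Brunn–Minkowski inequality gives

$$\operatorname{vol}\big(G_b+\tfrac\epsilon4\mathbb B\big)\ge\Big(1+\frac\epsilon{4w}\Big)^n\operatorname{vol}G_b.$$

These enlarged sets lie in $(n+1)\mathbb B$. Sum over $b$, and use (6) and the overlap bound from Step III:

$$\Big(1+\frac\epsilon{4w}\Big)^n\le8en\cdot n^{2D^2}\le n^{3D^2}.$$

Hence $n\epsilon/(8w)\le3D^2\log n$, which gives $L\ge n\log\frac n{d^5\log n}-Cn$. ∎

## E The Proof of the Second Lower Bound on the Hypersphere

In the next two lemmas, $X,T$ are jointly Gaussian standard vectors of any dimension, with $\mathbb EXT^\top=\rho\,\mathrm{Id}$ and $0<\rho<1$.

**Lemma 3.** *Let $v(X)\in\mathbb R^D$ satisfy $|v|\le1$ and $\mathbb Evv^\top=a\,\mathrm{Id}$, with $a>0$. Then $S(T)=\mathbb E[vv^\top|T]$ satisfies*

$$-\mathbb E\log\det S(T)\le\frac{\pi D\log(1/a)}{1-\rho}.$$

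*Proof.* Let $vv^\top=\sum_kW_k$ be the decomposition by Hermite degree. For complex $|\zeta|<1$, put $S_\zeta=\sum_k\zeta^kW_k(T)$ and $u(\zeta)=\mathbb E\log|\det S_\zeta|$. The series is almost surely holomorphic and locally bounded by an integrable random variable, so $u$ is subharmonic. We have $u(0)=D\log a$. Since $\mathbb E\|S_\zeta\|_{\rm HS}^2\le\mathbb E|v|^4\le1$, Jensen's inequality gives $u\le0$.

For real $\zeta\in[\rho,1)$, the function $S=S_\rho$ is an Ornstein–Uhlenbeck average of $S_\zeta$. Concavity of $\log\det$ gives $u(\zeta)\le u(\rho)$.

In the unit disc slit along $[\rho,1)$, the harmonic measure of the slit at 0 is

$$\omega=\frac2\pi\arcsin\frac{1-\rho}{1+\rho}\ge\frac{1-\rho}\pi.$$

A nonpositive subharmonic function that is at most $-A$ on the slit is at most $-\omega A$ at 0, by the two-constants theorem (Ransford, 1995, Chapter 4). Thus $u(0)\le\omega u(\rho)$. ∎

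**Lemma 4.** *Let $s=\langle F(X),\theta(T)\rangle$, with $F,\theta$ bounded maps into $\mathbb R^D$. Suppose $e^s$ has mean at most 2 under the product of the marginals. For $h>0$ and $p,\eta\in(0,1)$,*

$$h\big(\Pr(s>h)-2p\big)\le3D\log\frac3\eta+\frac{3\pi D\log(D/p)}{1-\rho}+2\eta\,\mathbb E|s|+4.$$

*Proof.* We may assume $F$ has a density. Otherwise, append $D$ further Gaussian pairs $(X_0,T_0)$, add $\delta\tanh X_0$ to $F$, and let $\delta\to0$.

Maximize $(p/D)\log\det\Sigma-\mathbb E\log(1+F^\top\Sigma F)$ over positive definite $\Sigma$. To see that a maximizer exists, fix $p<p'<1$. There is $c>0$ with $\Pr(|\langle e,F\rangle|\ge c)\ge p'$ for all unit $e$. The expectation is therefore at least $p'\log(1+c^2\lambda_{\max}(\Sigma))$, so the objective has compact superlevel sets.

Replace $F,\theta$ by $\Sigma^{1/2}F,\Sigma^{-1/2}\theta$. The first-order condition says that $v=F/\sqrt{1+|F|^2}$ has $\mathbb Evv^\top=(p/D)\mathrm{Id}$. In particular, $\Pr(|F|>1)\le2p$.

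Let $\xi$ be independent and uniform in the unit ball of $\mathbb R^D$. Define

$$w=\mathbf 1\{|F|\le1,\ s>h\}+\eta\,\frac{1+\langle\xi,v\rangle}{\sqrt{1+|F|^2}},\qquad Y=\mathbb E[wF\mid T,\xi].$$

Then $0\le w\le3$ and $|Y|\le3$. Also $Y=y_0(T)+\eta S(T)\xi$ for some function $y_0$. Comparing the differential entropies of $Y$ and of $Y$ given $T$ yields

$$I(T;Y)\le D\log(3/\eta)-\mathbb E\log\det S(T).\tag{9}$$

On the one hand,

$$\mathbb E\langle\theta(T),Y\rangle=\mathbb E[ws]\ge h\big(\Pr(s>h)-2p\big)-2\eta\,\mathbb E|s|.$$

On the other hand, draw $T'$ from the law of $T$ given $Y$, conditionally independently of everything else. Since $Y=\mathbb E[wF|Y]$,

$$\mathbb E\langle\theta(T),Y\rangle=\mathbb E[w\,s(X,T')]\le3\,\mathbb E\,s(X,T')^+\le3\big(I(X;T')+\log3\big).$$

The last step is the Donsker–Varadhan inequality. By data processing, $I(X;T')\le I(Y;T')=I(Y;T)$. Now apply (9) and Lemma 3. ∎

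**Proof of the bound.** We may assume $d\le n$. Start from (4), and define $R$ and $\rho$ by

$$n\log R=L+4n,\qquad1-\rho^2=R^{-2}.$$

Note that $R\le e^4n$. Take $X,T\in\mathbb R^n$. Choose $K=K(n)$ so large that the complement of $E=\{|X|,|T|\le K\}$ has probability at most $1/(2\log n+6)$.

Let $\psi$ be the inverse of orthogonal projection onto a tangent space, composed with a uniformly random rotation. On $E$, put $z_x=\psi(\sigma RX)$ and $z_t=\psi(\sigma R\rho T)$. The difference $\sigma R(X-\rho T)$ is $N(0,\sigma^2\mathrm{Id})$ and independent of $T$. Uniformly on $E$, the conditional density of $z_x$ is therefore $1+o(1)$ times the true one. Averaging over the rotation makes $z_t$ uniform. By (4), we can fix a rotation with $\mathbb E[|s-I_0|\mathbf 1_E]\le(1+o(1))L$.

Set $\tilde s=(s-I_0+L+3n)\mathbf 1_E$. Since $E$ is a product event, this is still an inner product in $\mathbb R^D$. For small $\sigma$,

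$$\mathbb E|\tilde s-L-3n|\le L+n,\qquad\text{so}\qquad\Pr(\tilde s>n)\ge\frac n{L+2n}\ge\frac1{2+\log n}.$$

By (3), on $\{|X|\le K\}$ the density of $z_x$ relative to the uniform law is at most $e^{I_0+n}R^{-n}=e^{I_0-L-3n}$. Hence $e^{\tilde s}$ has mean at most 2 under the product of the marginals.

Apply Lemma 4 with $h=n$, $p=1/(8+4\log n)$ and $\eta=n^{-2}$. Since $1/(1-\rho)\le2R^2$, we obtain $n/\log n\le CDR^2\log n$. Therefore

$$L=n\log R-4n\ge\frac n2\log\frac n{d\log^2n}-Cn.\qquad∎$$

## F The Proof of Corollary 2

**Part 1.** The Markov chain $z_t\to z_x\to f_x$ gives $I(z_x;z_t|f_x)=I-I(f_x;z_t)\le I-J$. Thus

$$H(q(z_x)|f_x)\le\Delta_d+1+H(q(z_x)|z_t).$$

Let $k\le n+1$ be the ambient dimension, and give each net point $y$ the weight $e^{-k\|y-z_t\|/r}$. The total weight is at most $\sum_{j\ge0}(2j+3)^ke^{-kj}\le7^k$. Since $\mathbb E\|q(z_x)-z_t\|\le2r$, Gibbs' inequality gives $H(q(z_x)|z_t)\le4k$. Theorems 4.1 and 4.2 now give the upper bound. The lower bound on $H(q(z_x))$ follows from (1) and (2).

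**Part 2.** By part 1, it suffices to show that $H(q(z_x)|Az_x)\to\infty$ uniformly over $A$ of rank less than $n$.

On a convex body, condition further on the line through $z_x$ in a fixed direction of $\ker A$. Then $z_x$ is uniform on a chord. The probability that this chord has length at most $a$ is $O(a)$, uniformly in the direction. On the hypersphere, $\ker A$ contains a plane. Conditioning on the projection orthogonal to that plane makes $z_x$ uniform on a circle, whose radius has a law independent of $A$. Since the cells of $q$ have diameter at most $2r\to0$, the conditional entropy diverges uniformly in both cases.

**Part 3.** Let $U=f_x(x)$ and $V=f_t(t)$, and let $Y$ be one of them, chosen by a fair coin. Below, $K$ denotes constants independent of $\sigma$, $\tau$ and the encoders. We first show

$$\mathbb E|Y-\mathbb EU|^2\le K\sigma^{-2}\,\mathbb E|U-V|^2.\tag{10}$$

On a convex body, divide each segment into $N=\lceil\operatorname{diam}\mathcal Z/\sigma\rceil$ equal pieces. Cauchy–Schwarz and a change of variables give, for every $\phi$,

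$$\iint|\phi(z)-\phi(z')|^2\le N^{n+2}\iint_{\|z-z'\|\le\sigma}|\phi(z)-\phi(z')|^2.$$

The same bound holds up to a constant on the hypersphere, which is covered by two overlapping bi-Lipschitz images of balls.

Draw two images independently given $t$, with embeddings $U,U'$. Their latent variables have joint density at least $\sigma^{-n}/K$ at distances at most $\sigma$. Take $\phi=\mathbb E[U|z_x]$. The residual $U-\phi$ contributes its variance to $\operatorname{Var}U$ and twice its variance to $\mathbb E|U-U'|^2$. Hence $\operatorname{Var}U\le K\sigma^{-2}\mathbb E|U-U'|^2$. Since $\mathbb E|U-U'|^2\le4\mathbb E|U-V|^2$, the triangle inequality gives (10).

Put $a=\mathbb E|U-V|^2/\tau$, and let $Y'$ be an independent copy of $Y$. Let $\hat Y$ be the rounding of $Y$ to a $\sqrt\tau$-net of $\mathbb S^{d-1}$. By the definition of $\Gamma$,

$$J-\Gamma=-\frac a2-\mathbb E_Y\log\mathbb E_{Y'}e^{-|Y-Y'|^2/2\tau}\le-\frac a2+H(\hat Y)+2.$$

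A ball of radius $u\sqrt\tau$ contains at most $K(1+u)^{d-1}$ net points. For fixed $\eta>0$, the weights $(1+|y-\mathbb EU|/\sqrt\tau)^{-(d-1+\eta)}$ therefore have a bounded sum over the net. Gibbs' inequality, Jensen's inequality and (10) give

$$H(\hat Y)\le(d-1+\eta)\log(2+K\sqrt a/\sigma)+K_\eta.$$

Maximizing over $a$, and noting that $\eta$ is arbitrary, we obtain for all encoders

$$J-\Gamma\le(d-1+o(1))\log(1/\sigma).\tag{11}$$

Nearly optimal encoders have $J=n\log(1/\sigma)-O(1)$, so (11) proves part 3.

Finally, suppose $f_x=h(z_x)$ and $f_t=h(z_t)$. The two latent marginals have a density ratio bounded above and below (Appendix D.1), so $\Gamma=O(1)$. The last claim follows from (11). ∎
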